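# $L^p$ functionals of the standardized CUSUM process when $p$ grows with the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $p$ the $L^p$ functional of the standardized CUSUM process is asymptotically normal, while the supremum obeys the Darling–Erdős law. We describe what happens in between, for every $p=p(N)\to\infty$. The limit is normal, stable or Gumbel, and we find its joint law with the supremum. Normality ends at $p\sim\log\log N$, which is exactly where the test starts to attain the optimal detection boundary.

## 1. $L^p$ functionals with a growing exponent

We observe
$$
X_i=\begin{cases}\mu_0+\epsilon_i,&1\le i\le k^*,\\ \mu_A+\epsilon_i,&k^*<i\le N,\end{cases}
$$
where the errors have mean zero. The hypothesis $H_0:\ k^*\ge N$ of a constant mean is tested against $H_A:\ 1\le k^*<N,\ \mu_0\ne\mu_A$. Csörgő and Horváth (1997) give an account of this problem and of tests built on the CUSUM process
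$$
Z_N(t)=N^{-1/2}\Bigg(\sum_{i=1}^{\lfloor (N+1)t\rfloor}X_i-\frac{\lfloor (N+1)t\rfloor}{N}\sum_{i=1}^NX_i\Bigg),\qquad 0\le t<1 .
$$
Our only condition on the errors is that of Horváth and Rice (2020), who discuss time series models in which it holds.

**Assumption 1.1.** There are $\sigma>0$, $0<\zeta<1/2$ and, for every $N$, independent Wiener processes $W_{N,1}$ and $W_{N,2}$ such that
$$
\max_{1\le k\le N/2}\frac{\big|\sum_{i=1}^k\epsilon_i-\sigma W_{N,1}(k)\big|}{k^{\zeta}}+\max_{N/2<k<N}\frac{\big|\sum_{i=k+1}^N\epsilon_i-\sigma W_{N,2}(N-k)\big|}{(N-k)^{\zeta}}=O_P(1).
$$

We study
$$
Q_N(p)=\frac1{2\sigma^p}\int_0^1\frac{|Z_N(t)|^p}{(t(1-t))^{1+p/2}}\,dt\qquad\text{and}\qquad M_N=\sup_{0<t<1}\frac{|Z_N(t)|}{\sigma(t(1-t))^{1/2}} .
$$
Let $\mathcal N$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $U$ be the stationary Ornstein–Uhlenbeck process with $EU(0)U(s)=e^{-|s|}$. Put
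$$
T=\log N,\qquad L=\log\log N,\qquad b(p)=E|\mathcal N|^p,\qquad a(p)=\int_{-\infty}^\infty\operatorname{Cov}\big(|U(0)|^p,|U(s)|^p\big)\,ds .
$$
Horváth and Rice (2020, Theorem 1.2) show that under $H_0$, for fixed $p\ge1$,
$$
\frac{Q_N(p)-b(p)T}{(a(p)T)^{1/2}}\ \stackrel{\mathcal D}{\to}\ \mathcal N. \tag{1.1}
$$
For fixed $N$, $Q_N(p)^{1/p}\to M_N$ as $p\to\infty$, and $M_N$ behaves quite differently. Let $u=u_N>1$ solve $2Tu\phi(u)=1$, so that $u^2=2L+\log L+\log(4/\pi)+o(1)$. The theorem of Darling and Erdős (1956), in its CUSUM form (cf. Csörgő and Horváth, 1993, 1997), reads
$$
G_N=u(M_N-u)\ \stackrel{\mathcal D}{\to}\ G,\qquad P\{G\le x\}=\exp(-e^{-x}). \tag{1.2}
$$
We ask how large $p$ may be in (1.1), how (1.1) turns into (1.2), and whether one exponent can give both a normal limit and the sensitivity of the supremum.

**Assumption 1.2.** $p=p(N)$ satisfies $1\le p<\infty$ and $p\to\infty$.

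The answers depend on $p/L$. Note that $1.5<L<2.7$ for $10^2\le N\le10^6$, so even $p=2$ is not small compared with $L$ at usual sample sizes. Let
$$
\rho_N=P\{\chi^2_{2p+1}\le u^2\},
$$
where $\chi^2_\nu$ has the chi-square distribution with $\nu$ degrees of freedom.

**Theorem 1.1.** *If $H_0$ and Assumptions 1.1 and 1.2 hold and $\limsup p/L\le1$, then*
$$
\left(\frac{Q_N(p)-b(p)T}{(\rho_Na(p)T)^{1/2}},\ G_N\right)\stackrel{\mathcal D}{\to}(\mathcal N,G),
$$
*where $\mathcal N$ and $G$ are independent. Moreover, $\rho_N=\Phi((L-p)/L^{1/2})+o(1)$.*

For example, at $p=L$ the variance in (1.1) has to be halved. For larger $p$ a few high excursions of the process determine the fluctuations. Let $I_\nu$ be the modified Bessel function of the first kind. For $0<\alpha<2$, imaginary $\lambda$ and real $x$, define
$$
\Psi_\alpha(\lambda,x)=\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}\,\lambda^\alpha\,\frac{I_{-\alpha}\big(2\lambda^{1/2}e^{x/(2\alpha)}\big)}{I_{\alpha}\big(2\lambda^{1/2}e^{x/(2\alpha)}\big)}-\frac{\lambda}{\alpha(1-\alpha)} ,
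$$
using principal branches, and by continuity at $\alpha=1$ and at $\lambda=0$. Put $c_N=T\,E[|\mathcal N|^p1\{|\mathcal N|\le u\}]$.

**Theorem 1.2.** *If $H_0$ and Assumption 1.1 hold and $2L/p\to\alpha\in(0,2)$, then*
$$
\left(\frac{p^2}{u^{p+2}}\big(Q_N(p)-c_N\big),\ G_N\right)\stackrel{\mathcal D}{\to}(S_\alpha,G),\qquad E\big[e^{-\lambda S_\alpha}1\{G\le x\}\big]=e^{-\Psi_\alpha(\lambda,x)} .
$$
*The variables $S_\alpha$ and $G$ are dependent. The law of $S_\alpha$ is stable with index $\alpha$: for imaginary $\lambda$,*
$$
\log Ee^{-\lambda S_\alpha}=\begin{cases}-\dfrac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}\lambda^\alpha+\dfrac{\lambda}{\alpha(1-\alpha)},&\alpha\ne1,\\[2mm] \lambda\log\lambda+2\gamma_E\lambda,&\alpha=1,\end{cases} \tag{1.3}
$$
*where $\gamma_E$ is Euler's constant.*

For $\alpha<1$ the limit is, after a shift and changes of scale, the joint law of the inverse local time of a Bessel process of dimension $2-2\alpha$ and the logarithm of its maximum up to that time (cf. Pitman and Yor, 1998). For instance, $p=4L$ gives the Brownian formula $\Psi_{1/2}(\lambda,x)=2\lambda^{1/2}\coth(2\lambda^{1/2}e^x)-4\lambda$.

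In the remaining range the integral and the supremum are asymptotically equivalent.

**Theorem 1.3.** *If $H_0$ and Assumption 1.1 hold and $p/L\to\infty$, then*
$$
u\big\{(u^2Q_N(p))^{1/p}-M_N\big\}=o_P(1).
$$

Every sequence $p(N)\to\infty$ has a subsequence covered by one of these theorems. This yields the exact ranges of the two classical approximations.

**Corollary 1.1.** *Suppose that $H_0$ and Assumptions 1.1 and 1.2 hold.*

*(i) The limit (1.1) holds if and only if $(L-p)/L^{1/2}\to\infty$.*

*(ii) $Q_N(p)$ is asymptotically normal under some centering and norming if and only if $\limsup p/L\le1$.*

*(iii) The limit (1.2) holds with $Q_N(p)^{1/p}$ in place of $M_N$ if and only if $p/(L\log L)\to\infty$.*

Transitions of this kind are known for sums of independent terms. Schlather (2001) and Bogachev (2006) treat $\ell^p$ norms of samples, and Bovier et al. (2002) and Ben Arous et al. (2005) treat sums of random exponentials. A critical window with a factor $\Phi$ in the variance appears in Kabluchko (2011). These results suggest the three regimes, but they do not apply to $Q_N(p)$. Here each high excursion contributes through its whole random shape, and this is what produces the Bessel functions. Stable limits for a fixed additive functional of a diffusion are obtained by Kasahara and Watanabe (2006) and Béthencourt (2021), and the laws (1.3) occur for Brownian functionals in Biane and Yor (1987). We know of no earlier limit theorem for $Q_N(p)$ with growing $p$.

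We now turn to $H_A$, where $k^*$, $\mu_0$ and $\mu_A$ may depend on $N$. The size of the change is measured by
$$
\mathcal E_N=\frac{|\mu_A-\mu_0|}{\sigma}\left(\frac{k^*(N-k^*)}{N}\right)^{1/2}.
$$
Let
$$
\ell_N=(2q/e)^{1/2}(\log N)^{1/(2q)},\qquad q=\min(p,L).
$$

**Theorem 1.4.** *Suppose that Assumptions 1.1 and 1.2 hold, and that $P\{Q_N(p)>\mathfrak c_N\}\to\theta\in(0,1)$ under $H_0$. Then under $H_A$*
$$
P\{Q_N(p)>\mathfrak c_N\}\to\begin{cases}\theta,&\text{if }\ \limsup\mathcal E_N/\ell_N<1,\\ 1,&\text{if }\ \liminf\mathcal E_N/\ell_N>1.\end{cases}
$$

Verzelen et al. (2023, Proposition 1) show that, for independent normal errors and any $\varepsilon>0$, no test has nontrivial asymptotic power uniformly over $\mathcal E_N\ge(1-\varepsilon)(2L)^{1/2}$. We have $\ell_N=(2L)^{1/2}$ for $p\ge L$, while $\ell_N^2=2ce^{1/c-1}L>2L$ for $p=cL$ with $c<1$. Hence **the test based on $Q_N(p)$ has both a normal null limit and the optimal detection boundary if and only if $p/\log\log N\to1$.** With $p=L-L^{2/3}$ the boundary is optimal and (1.1) holds without any correction. Growing exponents are used to gain power in the Gaussian sequence model by Kock and Preinerstorfer (2023).

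Theorems 1.1–1.3 remain true if $\sigma$ is replaced by an estimator with error $O_P(T^{-1/2})$; see Remark 2.1. Their proofs use only the approximation (2.1) below. By Csörgő et al. (1986) they therefore also hold for the uniform empirical process on $[1/(N+1),N/(N+1)]$.

## 2. Proofs

We write $C$ for constants and $\xi_N\ge1$ for random variables that are $O_P(1)$. Neither depends on $p$ or $s$, and both may change from line to line.

The map $s(t)=\frac12\log(t/(1-t))$ sends $[1/(N+1),N/(N+1))$, outside which $Z_N$ vanishes, onto $\mathcal T=[-T/2,T/2)$. With $V_N(s(t))=Z_N(t)/(\sigma(t(1-t))^{1/2})$ we have
$$
Q_N(p)=\int_{\mathcal T}|V_N(s)|^pds,\qquad M_N=\sup_{\mathcal T}|V_N| .
$$
Under $H_0$ and Assumption 1.1, Lemma 2.1 of Horváth and Rice (2020) provides Brownian bridges $B_N$ such that
$$
\sup_{1/(N+1)\le t\le N/(N+1)}\frac{|Z_N(t)-\sigma B_N(t)|}{(t(1-t))^\zeta}=O_P(N^{\zeta-1/2}). \tag{2.1}
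$$
The process defined by $U_N(s(t))=B_N(t)/(t(1-t))^{1/2}$ is distributed as $U$. We recall that $(2\log t)^{-1/2}\max_{0\le s\le t}|U(s)|\to1$ a.s. (Pickands, 1967). By stationarity and reversibility, for any deterministic $s_N$,
$$
|U_N(s)|\le\xi_N(\log(e+|s-s_N|))^{1/2}\quad\text{for all } s. \tag{2.2}
$$
For $\delta>0$ and $x\ge0$, concavity gives $\log(e+x)\le\log(e+p/\delta)\,e^{\delta x/p}$. Therefore
$$
\int_0^\infty e^{-\delta x}(\log(e+x))^{p/2}dx\le\frac2\delta\,(\log(e+p/\delta))^{p/2}. \tag{2.3}
$$

**Lemma 2.1.** *If $H_0$ and Assumption 1.1 hold, then with $\delta=1-2\zeta$:*

*(i) $|V_N(s)-U_N(s)|\le\xi_Ne^{-\delta(T/2-|s|)}$ on $\mathcal T$;*

*(ii) $\int_{\mathcal T}\big||V_N|^p-|U_N|^p\big|\,ds\le(\xi_N\log(e+p))^{p/2}$ for all $p\ge1$;*

*(iii) $u(M_N-\sup_{\mathcal T}|U_N|)=o_P(1)$.*

*Proof.* Part (i) follows from (2.1), since $Nt(1-t)\ge e^{T-2|s|}/4$.

Put $x=T/2-|s|$. By (i) and (2.2) with $s_N=\pm T/2$, both $|U_N(s)|$ and $|V_N(s)|$ are at most $\xi_N(\log(e+x))^{1/2}$. The mean value theorem bounds the integrand in (ii) by $p\,\xi_N^pe^{-\delta x}(\log(e+x))^{p/2}$, and (2.3) gives (ii).

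Where $x\le L$ both processes are $O_P((\log L)^{1/2})$, and where $x>L$ they differ by at most $\xi_Ne^{-\delta L}$. Since $\sup_{\mathcal T}|U_N|/u\to1$ in probability, (iii) follows. $\square$

Theorems 1.1 and 1.2 are proved together, by passing to the limit in a differential equation. For $\lambda\in\mathbb C$ and a real function $m$ that is locally square integrable on $[0,\infty)$, consider
$$
h'=\lambda mh+g,\qquad g'=-\lambda^2m^2h-\lambda mg. \tag{2.4}
$$
Where $m$ is absolutely continuous, this is the equation $h''=\lambda m'h$. Let $A$ and $D$ be the $h$-components of the solutions starting from $(h(0),g(0))=(1,0)$ and $(0,1)$, respectively.

The next lemma is a form of the continuity theorem for Krein strings (cf. Kotani, 2007, and Kasahara and Watanabe, 2009). The system (2.4) is the regularization used by Savchuk and Shkalikov (1999).

**Lemma 2.2.** *Let $m_N$ and $m$ be locally square integrable on $[0,\infty)$ and continuous on $(0,\infty)$. Suppose that $m_N\to m$ locally uniformly on $(0,\infty)$ and $\int_0^1m_N^2\to\gamma+\int_0^1m^2$. Then the corresponding solutions satisfy $A_N\to A-\gamma\lambda^2D$ and $D_N\to D$, locally uniformly on $(0,\infty)$.*

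*Proof.* Fix initial values $(h_0,g_0)$ and $R>0$. The coefficients of (2.4) are bounded in $L^1(0,R)$, so by Gronwall's inequality the solutions $(h_N,g_N)$ are uniformly bounded on $[0,R]$. As $\int_0^\varepsilon|m_N|\le C\varepsilon^{1/2}$, we get, uniformly in $N$,
$$
\sup_{[0,\varepsilon]}|h_N-h_0|=O(\varepsilon^{1/2}),\qquad g_N(\varepsilon)=g_0-\lambda^2h_0\int_0^\varepsilon m_N^2+O(\varepsilon^{1/2}).
$$
Let $(h,g)$ be the solution for $m$ starting from $(h_0,g_0-\gamma\lambda^2h_0)$. Then $\limsup_N|(h_N,g_N)(\varepsilon)-(h,g)(\varepsilon)|\to0$ as $\varepsilon\to0$. On $[\varepsilon,R]$ the coefficients converge uniformly, and Gronwall's inequality applies with a constant that does not depend on $\varepsilon$. $\square$

We distinguish two cases, each with its own norming $\omega_N$:

- **(N)** $p\to\infty$, $\limsup p/L\le1$, and $\omega_N^2=(8T/p)\int_1^uy^{2p}\phi(y)\,dy$;
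- **(S)** $p/(2L)\to\beta=1/\alpha\in(1/2,\infty)$, and $\omega_N=u^{p+2}/p^2$.

Put $\beta_N=p/u^2$ and
$$
f(y)=\frac{y^p}{\omega_N}1\{y>1\},\qquad \kappa_N=\int_0^uf\phi,\qquad \Lambda(y)=\int_0^y\frac{dw}{\phi(w)},\qquad r_N(y)=\frac{\Lambda(y)}{2T}.
$$
Define $m_N$ on $[0,\infty)$ by
$$
m_N(r_N(y))=2T\int_u^yf\phi .
$$
Since $y\Lambda(y)\phi(y)\to1$ as $y\to\infty$, we have $r_N(u+z/u)\to e^z$ locally uniformly in $z$.

**Lemma 2.3.** *(i) The conditions of Lemma 2.2 hold with $m=0$ and $\gamma=1/2$ in case (N), and with $m(r)=\beta^2\int_1^rw^{\beta-2}dw$ and $\gamma=0$ in case (S).*

*(ii) In both cases $pT^{1/2}(\kappa_N+p^{p/4}/\omega_N)\to0$.*

*(iii) In case (N), $b(p)T-c_N=o(\omega_N)$.*

*Proof.* For $y=u+z/u>1$ and $j=1,2$,
$$
2Tf(y)^j\phi(y)\,dy=\frac{f(u)^j}{u^2}\Big(1+\frac z{u^2}\Big)^{jp}e^{-z-z^2/(2u^2)}dz\le\frac{f(u)^j}{u^2}e^{(j\beta_N-1)z}dz. \tag{2.5}
$$
For $v\le u$, Fubini's theorem gives
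$$
\Sigma_N(v):=2T\int_0^v\frac1{\phi(w)}\Big(\int_w^vf\phi\Big)^2dw=4T\int_0^vf(y)\phi(y)\Big(\int_0^y\Lambda f\phi\Big)dy .
$$
The function $y\Lambda(y)\phi(y)$ is bounded and tends to 1. Hence the last inner integral is at most $Cf(y)/p$, and it is asymptotic to $f(y)/p$ as $y\to\infty$, uniformly in $p\ge1$.

*Case (N).* The probability density proportional to $f^2\phi$ on $(1,u)$ gives vanishing mass to bounded sets. Therefore
$$
\int_0^{r_N(u)}m_N^2=\Sigma_N(u)\sim\frac{4T}p\int_0^uf^2\phi=\frac12 .
$$
By (2.5) and the definition of $\omega_N$,
$$
1=\frac{4f(u)^2}{pu^2}\int_{u-u^2}^0\Big(1+\frac z{u^2}\Big)^{2p}e^{-z-z^2/(2u^2)}dz .
$$
As $\limsup2\beta_N\le1$, this integral tends to infinity by Fatou's lemma. Thus $f(u)=o(u^2)$. Now (2.5) shows that $m_N\to0$ locally uniformly on $(0,\infty)$ and that $2T\int_u^\infty f\phi\to0$. This proves (i) and (iii).

*Case (S).* Here $f(u)=\beta_N^2u^2$, so (2.5) gives $m_N(r_N(u+z/u))\to m(e^z)$ locally uniformly. For $v=u-K/u$,
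$$
\int_0^{r_N(v)}m_N^2\le2\Sigma_N(v)+2r_N(v)\,m_N(r_N(v))^2 .
$$
By (2.5), $\Sigma_N(v)\le C(T/p)\int_0^vf^2\phi\le Ce^{-(2\beta_N-1)K}$. The second term tends to $2e^{-K}m(e^{-K})^2$. Both limits vanish as $K\to\infty$, because $\beta>1/2$. This proves (i).

*Proof of (ii).* In both cases $T\int_0^uf^2\phi\le Cp$ and $p=O(u^2)$. Let $w=p^{1/4}$, so that $2w+1\le u$ for large $N$. Integrating only over $[2w,2w+1]$ gives
$$
T\,4^pf(w)^2\phi(2w+1)\le Cp .
$$
Hence $pT^{1/2}f(w)\to0$, and $f(w)=p^{p/4}/\omega_N$. Finally, by the Cauchy–Schwarz inequality,
$$
T^{1/2}\kappa_N\le T^{1/2}f(w)+\big(Cp(1-\Phi(w))\big)^{1/2}=o(1/p).\qquad\square
$$

**Lemma 2.4.** *Let $\lambda$ be imaginary and let $m$ be as in Lemma 2.3. Then $D$ has no zeros in $(0,\infty)$. The ratio $A(e^x)/D(e^x)$ equals $e^{-x}$ in case (N) and $\Psi_\alpha(\lambda,x)$ in case (S).*

*Proof.* In case (N), $A=1$ and $D(r)=r$. In case (S) the equation is $h''=\lambda\beta^2r^{\beta-2}h$. With $(\nu)_k$ the rising factorial, let
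$$
F_\pm(w)=\sum_{k=0}^\infty\frac{w^k}{k!\,(1\pm\alpha)_k}=\Gamma(1\pm\alpha)\,w^{\mp\alpha/2}I_{\pm\alpha}(2w^{1/2}).
$$
Termwise differentiation shows that $rF_+(\lambda r^\beta)$ is a solution, with $(h,h'-\lambda mh)\to(0,1)$ as $r\to0$. So it equals $D$. The zeros of $F_+$ are real and negative, because those of the Bessel function $J_\alpha$ are real. Hence $D(r)\ne0$ for $r>0$.

If $\alpha\ne1$, then $m(r)=(r^{\beta-1}-1)/(\alpha(1-\alpha))$, and $h(r)=F_-(\lambda r^\beta)$ is another solution. It satisfies $h(0)=1$ and, as $r\to0$,
$$
h'-\lambda mh=\frac{\lambda}{\alpha(1-\alpha)}+O(r^{2\beta-1}+r^\beta).
$$
Thus $A(r)=F_-(\lambda r^\beta)-\lambda D(r)/(\alpha(1-\alpha))$, which gives the formula. By Lemma 2.2, $A$ and $D$ are continuous in $\alpha$, and this covers $\alpha=1$. $\square$

**Lemma 2.5.** *In cases (N) and (S), for imaginary $\lambda$, real $x$ and $v=u+x/u$,*
$$
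E\left[\exp\Big\{-\frac\lambda{\omega_N}\Big(\int_0^T|U(s)|^pds-c_N\Big)\Big\}1\Big\{\max_{[0,T]}|U|<v\Big\}\right]\to\exp\Big\{\gamma\lambda^2-\frac{A(e^x)}{D(e^x)}\Big\}.
$$

*Proof.* Let $\tau_0$ be the first zero of $U$ in $[0,\infty)$. Let $\tau_j$ be the first zero following the first visit of $|U|$ to 1 after $\tau_{j-1}$. The pieces of $U$ between consecutive $\tau_j$ are independent and identically distributed. Their lengths have finite variance. Since the generator of $U$ is $\psi''-y\psi'$, their mean is
$$
\bar\tau=\int_0^1\frac{\Phi(y)-1/2}{\phi(y)}dy+\int_0^1\frac{1-\Phi(y)}{\phi(y)}dy=\frac{\Lambda(1)}2 .
$$
Let $Y_j$ be the integral of $f(|U|)$ over the $j$th piece, let $\bar U_j$ be the maximum of $|U|$ on it, and put $n=\lfloor T/\bar\tau\rfloor$.

By Lemmas 2.2–2.4,
$$
\Psi_N:=\frac{A_N(r_N(v))}{D_N(r_N(v))}\to\frac{A(e^x)}{D(e^x)}-\gamma\lambda^2 .
$$
The function $\psi=(A_N-\Psi_ND_N)\circ r_N$ is continuously differentiable, with $\psi(0)=1$ and $\psi(v)=0$. It solves $\psi''-y\psi'=\lambda f\psi$ for $y\ne1$. If $\tau$ is the exit time from $(0,v)$, then Itô's formula and optional stopping give
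$$
\psi(y)=E\Big[\exp\Big(-\lambda\int_0^\tau f(U(s))\,ds\Big)1\{U(\tau)=0\}\ \Big|\ U(0)=y\Big].
$$
Since $f=0$ on $[0,1]$ and $U$ is symmetric, $E[e^{-\lambda Y_1}1\{\bar U_1<v\}]=\psi(1)$.

On $[0,r_N(1)]=[0,\bar\tau/T]$ we have $m_N=-2T\kappa_N$, so $A_N-\Psi_ND_N$ is linear there. Consequently
$$
\psi(1)=1-\frac{\bar\tau}T\,(2T\kappa_N\lambda+\Psi_N).
$$
As $T\kappa_N^2\to0$ by Lemma 2.3(ii),
$$
E\Big[e^{-\lambda(\sum_{j\le n}Y_j-2T\kappa_N)}1\Big\{\max_{j\le n}\bar U_j<v\Big\}\Big]=e^{2T\kappa_N\lambda}\psi(1)^n=e^{-\Psi_N+o(1)}. \tag{2.6}
$$

It remains to replace $[\tau_0,\tau_n]$ by $[0,T]$. We have $\tau_0=O_P(1)$ and $\tau_n=T+O_P(T^{1/2})$. So for large $K$, with probability as close to 1 as we wish, the two intervals differ only within
$$
\mathcal J=[0,K]\cup[T-KT^{1/2},\,T+KT^{1/2}].
$$
Since $\max_{\mathcal J}|U|/u\to2^{-1/2}$ in probability, $P\{\max_{\mathcal J}|U|\le u-1\}\to1$. Also
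$$
E\int_{\mathcal J}f(|U|)1\{|U|\le u\}\,ds=2|\mathcal J|\kappa_N\to0 .
$$
Hence the replacement does not change the limit in (2.6).

Finally, $\omega_N^{-1}(\int_0^T|U|^p-c_N)$ differs from $\int_0^Tf(|U|)-2T\kappa_N$ by the centered integral of $\omega_N^{-1}|U|^p1\{|U|\le1\}$. The correlation between functions of $U(0)$ and $U(s)$ is at most $e^{-|s|}$. This integral therefore has variance $O(T/\omega_N^2)=o(1)$. $\square$

**Lemma 2.6.** *As $p\to\infty$, $a(p)\sim4b(2p)/p$.*

*Proof.* For $s\ge0$, the product $U(0)U(s)$ is distributed as $\{(1+e^{-s})\mathcal N_1^2-(1-e^{-s})\mathcal N_2^2\}/2$, with independent standard normal $\mathcal N_1,\mathcal N_2$. Polar coordinates give
$$
K_p(s):=E|U(0)U(s)|^p=\frac{\Gamma(p+1)}\pi\int_0^\pi|e^{-s}+\cos\vartheta|^pd\vartheta .
$$
By Laplace's method, $K_p(s)\sim b(2p)((1+e^{-s})/2)^{p+1/2}$, uniformly in $0\le s\le1$. In particular, $K_p(1)/b(2p)$ is exponentially small in $p$.

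The Hermite expansion has the form $K_p(s)-b(p)^2=\sum_{k\ge1}a_k^2e^{-ks}$. So both $b(p)^2$ and $\int_1^\infty(K_p(s)-b(p)^2)\,ds$ are at most $K_p(1)$. Hence $a(p)\sim2\int_0^1K_p(s)\,ds\sim4b(2p)/p$. $\square$

*Proof of Theorems 1.1 and 1.2.* Taking $\lambda=0$ in Lemma 2.5 shows that the normalized maximum of $|U|$ converges to $G$. For each $x$ the limit in that lemma is continuous in $\lambda$. Lévy's continuity theorem for finite measures then gives joint convergence of the normalized integral and maximum, with the stated transform.

By Lemma 2.3(ii), $(\xi_N\log(e+p))^{p/2}=o_P(\omega_N)$. Lemma 2.1 therefore transfers the convergence to
$$
\big((Q_N(p)-c_N)/\omega_N,\ G_N\big).
$$

In case (N) the limiting transform is $\exp(\lambda^2/2-e^{-x})$, which is that of independent $\mathcal N$ and $G$. Lemma 2.3(iii) lets us center at $b(p)T$. Since $\int_0^uy^{2p}\phi(y)\,dy=b(2p)\rho_N/2$, Lemma 2.6 gives $\omega_N^2\sim\rho_Na(p)T$. The expansion of $\rho_N$ follows from the central limit theorem for $\chi^2_{2p+1}$ and $u^2=2L+O(\log L)$. This proves Theorem 1.1.

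In case (S) the transform is $e^{-\Psi_\alpha}$. We have $I_{-\alpha}(z)/I_\alpha(z)\to1$ as $|z|\to\infty$ with $|\arg z|=\pi/4$, so letting $x\to\infty$ gives (1.3) for $\alpha\ne1$. Because
$$
|Ee^{-\lambda S_\alpha}-e^{-\Psi_\alpha(\lambda,x)}|\le P\{G>x\}
$$
for every $\alpha$, the case $\alpha=1$ follows by letting $\alpha\to1$.

The system (2.4) has trace zero, so its Wronskian is constant and $(A/D)'=-1/D^2$. This depends on $\lambda$. Hence the transform does not factorize, and $S_\alpha$ and $G$ are dependent. $\square$

*Proof of Theorem 1.3.* For $\beta>1$ let
$$
J_N(\beta)=u^2\int_{\mathcal T}(|V_N(s)|/u)^{\beta u^2}ds .
$$
Apply Theorem 1.2 with the exponent $\beta u^2$ and $\alpha=1/\beta$. For this exponent, (2.5) gives $c_N/\omega_N\to1/(\alpha(1-\alpha))$. Hence $J_N(\beta)\stackrel{\mathcal D}{\to}J(\beta)$, where $J(\beta)$ is positive and
$$
Ee^{-\lambda J(\beta)}=\exp\Big(-\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}(\alpha^2\lambda)^\alpha\Big),\qquad\lambda\ge0 .
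$$
If $\mathfrak e$ is an independent standard exponential variable, then as $\beta\to\infty$
$$
P\{\beta^{-1}\log(J(\beta)/\mathfrak e)\le x\}=E\exp(-e^{-\beta x}J(\beta))\to\exp(-e^{-x}).
$$
Thus
$$
\beta^{-1}\log J(\beta)\stackrel{\mathcal D}{\to}G\qquad(\beta\to\infty). \tag{2.7}
$$

Now let $\beta_N=p/u^2\to\infty$, and put
$$
\Theta_N=\beta_N^{-1}\log J_N(\beta_N)=u^2\log\big((u^2Q_N(p))^{1/p}/u\big).
$$
From $J_N(\beta_N)\le J_N(2)(M_N/u)^{(\beta_N-2)u^2}$ and (1.2) we obtain
$$
\Theta_N\le G_N+o_P(1). \tag{2.8}
$$
By Hölder's inequality, $\log J_N$ is convex. So for each fixed $\beta>2$,
$$
\Theta_N\ge\frac{\log J_N(\beta)-\log J_N(2)}{\beta-2}+o_P(1).
$$
Letting $N\to\infty$ and then $\beta\to\infty$, we get from (2.7) that $\limsup P\{\Theta_N\le x\}\le P\{G\le x\}$. Together with (2.8), this shows $\Theta_N\stackrel{\mathcal D}{\to}G$.

The variable $\arctan G_N-\arctan\Theta_N$ therefore has mean tending to zero, and by (2.8) so does its negative part. By tightness, $\Theta_N-G_N=o_P(1)$. The result follows, since $(u^2Q_N(p))^{1/p}=u\exp(\Theta_N/u^2)$. $\square$

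*Proof of Corollary 1.1.* (ii) Sufficiency is Theorem 1.1. If $\limsup p/L>1$, then along a subsequence either (S) holds or $p/L\to\infty$. In the first case the convergence of types theorem excludes a normal limit. In the second, $\Theta_N\stackrel{\mathcal D}{\to}G$ implies that the quartiles $0\le y_1\le y_2\le y_3$ of $Q_N(p)$ satisfy $y_3/y_2\to\infty$. A normal limit would force $(y_3-y_2)/(y_2-y_1)\to1$, which is then impossible.

(i) By (ii) and Theorem 1.1, (1.1) holds if and only if $\limsup p/L\le1$ and $\rho_N\to1$. This is the stated condition.

(iii) The limit in question is equivalent to $u^2\log(Q_N(p)^{1/p}/u)\stackrel{\mathcal D}{\to}G$. If $p/L\to\infty$, the left side equals $\Theta_N-(u^2/p)\log u^2$. So the limit holds exactly when $L\log L/p\to0$.

Suppose the limit held along a subsequence on which $\beta_N\to\beta<\infty$. Then $Q_N(p)/u^p\stackrel{\mathcal D}{\to}e^{\beta G}$ if $\beta>0$, and $(Q_N(p)/u^p-1)/\beta_N\stackrel{\mathcal D}{\to}G$ if $\beta=0$. For $\beta\le1/2$ this contradicts Theorem 1.1, since these limits are not normal. For $\beta>1/2$ it contradicts Theorem 1.2, which gives $Q_N(p)-c_N=o_P(u^p)$. $\square$

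**Remark 2.1.** Replace $\sigma$ by $\hat\sigma=\sigma+O_P(T^{-1/2})$. In cases (N) and (S) this multiplies $Q_N(p)$ by $1+O_P(pT^{-1/2})$. Since $Q_N(p)/\omega_N\le2T\kappa_N+T/\omega_N+O_P(1)$, the change is $o_P(\omega_N)$ by Lemma 2.3(ii). The change in $G_N$, and in $\Theta_N$ when $p/L\to\infty$, is $O_P(u^2T^{-1/2})=o_P(1)$.

**Lemma 2.7.** *In cases (N) and (S), $\omega_N^{1/p}\sim\ell_N$. Moreover, $\ell_N^2\ge2L$ for every $p$.*

*Proof.* In case (S) both sides are asymptotic to $u$. In case (N) let $y_0=\min(u,(2p)^{1/2})$, so that $y_0\sim(2p)^{1/2}$. Then
$$
(y_0-1)^{2p}\phi(y_0)\le\int_1^uy^{2p}\phi(y)\,dy\le b(2p),
$$
and the $2p$th roots of both bounds are asymptotic to $(2p/e)^{1/2}$. Thus $\omega_N^{1/p}\sim(2p/e)^{1/2}T^{1/(2p)}\sim\ell_N$. The last claim is the inequality $e^{L/q-1}\ge L/q$. $\square$

*Proof of Theorem 1.4.* Passing to subsequences, we may assume that (N) holds, that (S) holds, or that $p/L\to\infty$. In each case the normalized critical value converges to the $(1-\theta)$-quantile of the null limit.

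Write $V_N=V_N^0+d_N$, where $V_N^0$ is computed from the errors, and let $Q_N^0$ and $M_N^0$ be the functionals of $V_N^0$. With $k=\lfloor(N+1)t\rfloor$,
$$
|d_N(s(t))|=\frac{|\mu_A-\mu_0|\min\{k(N-k^*),\,k^*(N-k)\}}{\sigma N^{3/2}(t(1-t))^{1/2}} .
$$
Let $s^*=s(k^*/N)$. Since $k\le(N+1)t$ and $N-k\le(N+1)(1-t)$,
$$
|d_N(s)|\le(1+1/N)\,\mathcal E_Ne^{-|s-s^*|}. \tag{2.9}
$$
For $0<\eta\le1$, let $\mathcal I=[s^*,s^*+\eta]$ if $k^*\le N/2$, and $\mathcal I=[s^*-\eta,s^*]$ otherwise. In the first case $k\ge k^*$ and $N-k\ge N(1-t)-1$ on $\mathcal I$. In the second, $k\le k^*$ and $k\ge Nt-1$. Hence
$$
|d_N(s)|\ge(1-C/N)\,e^{-\eta}\mathcal E_N\quad\text{on }\mathcal I. \tag{2.10}
$$
By Lemma 2.1(i) and (2.2),
$$
|V_N^0(s)|\le\xi_N(\log(e+|s-s^*|))^{1/2}. \tag{2.11}
$$

*Cases (N) and (S).* Here $p=O(L)$, so (2.3) and (2.11) give
$$
R_N:=\int_{\mathcal T}e^{-|s-s^*|}|V_N^0(s)|^{p-1}ds\le(\xi_N\log L)^{p/2}.
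$$
As $\ell_N^2\ge2L$, for every constant $C$ and every sequence $y_N\ge\ell_N$ we have
$$
p\,y_NC^pR_N=o_P((y_N/2)^p). \tag{2.12}
$$

Suppose first that $\limsup\mathcal E_N/\ell_N<1$. For some $\varepsilon\in(0,1/4)$ and all large $N$, $(1+1/N)\mathcal E_N\le(1-2\varepsilon)\ell_N$. Then $|V_N^0|+|d_N|\le\max\{(1-\varepsilon)\ell_N,\ |V_N^0|/\varepsilon\}$. The mean value theorem, (2.9), (2.12) and Lemma 2.7 give
$$
|Q_N(p)-Q_N^0(p)|\le2p(1-\varepsilon)^{p-1}\ell_N^p+p\,\ell_N\varepsilon^{1-p}R_N=o_P(\omega_N).
$$
So the null limit persists, and the rejection probability tends to $\theta$.

Suppose next that $\liminf\mathcal E_N/\ell_N>1$. Choose $\varepsilon\in(0,1/2)$ with $\liminf(1-\varepsilon)\mathcal E_N/\ell_N>1$. By (2.10) and (2.11), for small $\eta$ we have, with probability tending to 1,
$$
|V_N|\ge(1-\varepsilon)\mathcal E_N\quad\text{on }\mathcal I. \tag{2.13}
$$
Outside $\mathcal I$ we use the convexity bound $|V_N|^p\ge|V_N^0|^p-p|d_N||V_N^0|^{p-1}$. On the event (2.13) this gives
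$$
Q_N(p)-Q_N^0(p)\ge\eta\,((1-\varepsilon)\mathcal E_N)^p-\xi_N^p-2p\,\mathcal E_NR_N .
$$
By (2.12) and Lemma 2.7, the right side divided by $\omega_N$ tends to infinity in probability. So the rejection probability tends to 1.

*The case $p/L\to\infty$.* Now $\ell_N=(2L)^{1/2}\sim u$. If $\liminf\mathcal E_N/\ell_N>1$, then (2.13) gives $Q_N(p)^{1/p}\ge\eta^{1/p}(1-\varepsilon)\mathcal E_N$. Hence $\Theta_N\to\infty$ in probability.

If $\limsup\mathcal E_N/\ell_N<1$, then by case (S) the limit of $J_N(\beta)$ is unchanged for every fixed $\beta>1$. With $\varepsilon$ as in the first part, (2.9) and (2.11) show that $|V_N|$ and $|V_N^0|$ are at most $(1-\varepsilon)\ell_N$ on $|s-s^*|\le L$, with probability tending to 1. Elsewhere they differ by at most $\ell_Ne^{-L}$. Thus $u(M_N-M_N^0)=o_P(1)$, and (1.2) persists. The proof of Theorem 1.3 uses only these two facts, so again $\Theta_N\stackrel{\mathcal D}{\to}G$, and the rejection probability tends to $\theta$. $\square$
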